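# When Is a Linear Regulator Truthful? A Local Riccati Characterization under Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear regulators can be made exactly truthful by monetary transfers. An operator controls a linear plant with a static gain, which is a twice continuously differentiable function of the quadratic cost weights reported at each step. Truth-telling must be optimal from every state and after every history. We impose a rank condition at the nominal gain, which requires more states than inputs and two private parameters per participant. Under this condition, suitable taxes exist near the nominal weights if and only if the gain solves an algebraic Riccati equation in each participant's report. If the participants are also coupled nondegenerately, the gain must minimize a fixed weighted sum of the reported costs plus a fixed quadratic penalty. Two consequences follow. For almost every plant with more states than inputs and at least two states per area, no taxes make stabilizing linear-quadratic model predictive control (MPC) truthful at any horizon $T\ge2$. Under one further nondegeneracy condition, no truthful coupled regulator has a balanced budget.

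## I. Introduction

In load frequency control (LFC), a system operator distributes the effort of restoring the grid frequency among generators whose dynamics are coupled through tie lines. The best distribution depends on costs that only the owners know. An owner who exaggerates a cost can push part of the effort onto its neighbors, so the feedback law and the payments have to be designed together.

Tanaka and Gupta [1] combined MPC with taxes of Vickrey–Clarke–Groves (VCG) type. They bounded the gain from misreporting by the suboptimality of the controller and inferred a trade-off between computation and incentives. Their analysis concerns one controller and one form of tax, and it leaves three questions open.

- **(A)** Which feedback laws can be made exactly truthful by *some* taxes?
- **(B)** Can better taxes remove the trade-off, so that a finite horizon is enough?
- **(C)** Can the taxes be budget balanced?

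Truthful mechanisms for the *optimal* policy are known in many dynamic settings [2], [3], and their payments are essentially unique [4], [5]. VCG payments generally fail for suboptimal algorithms [6], but this does not exclude other payments. The general test for a static rule is cyclic monotonicity [7], which does not describe the rules that pass it.

Roberts [8] showed that truthful rules with unrestricted valuations and at least three outcomes maximize a weighted welfare plus an arbitrary function of the outcome. Extensions cover rich function spaces [9] and selfish valuations under a non-bossiness axiom [10]. Such rules have been used as a design class for Markov decision processes [11], and to show that budget balance forces a neutral mechanism to ignore someone [12]. These results do not apply to a few quadratic weights on a participant's own states. For a single participant, they restrict nothing beyond truthfulness itself.

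This paper answers (A)–(C) for smooth static linear feedback, near a nominal cost profile and under explicit rank conditions. Kalman [13] asked which gains are optimal for some cost. We show that truthfulness forces a whole *family* of gains to be optimal, with a penalty that is necessarily quadratic. This holds even for a single participant (Theorem 1). When the areas are nondegenerately coupled, one Riccati equation serves all participants, and the truthful rules form a finite-dimensional family (Theorem 2). Under the respective assumptions, the answers to (B) and (C) are negative (Corollaries 1 and 2). The use of mixed partial derivatives to study incentives and budget balance goes back to Laffont and Maskin [14].

Section II gives two small examples, and Section III describes the model. Section IV contains the main results. Section V checks the assumptions for generic plants and for the two-area system of [1]. Section VI concludes, and the longest proof is in the Appendix.

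## II. Motivating Example

*Case 1.* Let $x_{t+1}=\frac12x_t+u_t$, with stage cost $qx^2+u^2$ and private $q>0$. Take any smooth gain $k(q)$ for which $f(q)=\frac12+k(q)$ lies in $(0,1)$ and is nonincreasing. MPC has this property at every horizon. Let $W'=1/(1-f^2)$, and charge the tax
$$[(1-f(\hat q)^2)W(\hat q)-\hat q-k(\hat q)^2]\,x^2$$
for a report $\hat q$. Cost plus tax at step $t$ equals
$$W(q)(x_t^2-x_{t+1}^2)+x_t^2\int_{\hat q}^{q}\Big(1-\frac{1-f(\hat q)^2}{1-f(s)^2}\Big)ds .$$
The first term telescopes and the integral is nonnegative. Here the trade-off disappears, and an infinite-dimensional family of rules is truthful.

*Case 2.* Let the stage cost be $q_1x_1^2+q_2x_2^2+u^2$, with both $q_1$ and $q_2$ known to one participant. Let
$$A=\begin{bmatrix}1&1/3\\ 1/2&2/3\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}.$$
Two-step MPC uses $K=-(1+q_1+q_2)^{-1}(q_1,q_2)A$. At $q=(1,1)$ the closed loop is $\mathrm{diag}(\frac12,\frac13)$, and $\partial_1K=(-\frac16,0)$, $\partial_2K=(0,-\frac19)$.

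In the notation of the next section, $\Gamma_1=(\frac23,0)$ and $\Gamma_2=(0,\frac38)$. By Lemma 1 below, truthful taxes would require $\frac23\cdot\frac19=\frac38\cdot\frac16$, which is false. We will see that this case is typical.

## III. Problem Formulation

The plant is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\operatorname{rank}B=m$. Write $\xi=(x,u)$. Agent $i\in\{1,\dots,N\}$ has the stage cost
$$\xi^\top\Theta^i\xi,\qquad \Theta^i=\bar\Theta^i+\theta^i .$$
The nominal weight $\bar\Theta^i$ is public. The type $\theta^i$ is private, is constant in time, and lies in a linear space $\mathcal S_i$ of symmetric matrices.

In the *area model* of [1], $x$ and $u$ are partitioned into local states $x^i=C_ix$ and local inputs $u^i$. The space $\mathcal S_i$ consists of the forms $x^{i\top}Q^ix^i+u^{i\top}R^iu^i$, and $\bar\Theta^i$ is such a form with positive definite blocks.

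### A. Tuning rules and taxes

A *tuning rule* is a $C^2$ map $\theta\mapsto K(\theta)$, defined near $0$, such that $A+BK(0)$ is Schur stable. At each step the agents submit reports $\hat\theta_t$, and the operator applies $u_t=K(\hat\theta_t)x_t$. Each agent pays a tax, which may be any function of $x_0$ and all reports so far.

The MPC rule of [1], with $Q$ and $R$ assembled from the reports, is
$$K=-(R+B^\top P_{T-1}B)^{-1}B^\top P_{T-1}A,\tag{1}$$
where $P_k$ is the $k$-th iterate of the Riccati recursion from $P_0=0$.

**Definition 1.** A tuning rule is *implementable for agent $i$* if there are taxes and a neighborhood of $0$, to which types and reports are confined, with the following property. Fix any $x_0$, any history of past reports and any type profile, and let the other agents be truthful from then on. Then agent $i$'s total future cost plus tax converges under truth-telling, and no sequence of reports gives a smaller lower limit. The rule is *implementable* if this holds for every agent.

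This is the incentive compatibility of [1] with $\epsilon=0$, required only for constant true weights. Our necessity proofs use only small states and small misreports. They are therefore unaffected by rate limits on reports, or by constraints that are inactive near the origin.

### B. Sensitivities

For a stabilizing gain $K$, put $F=A+BK$ and $\hat K=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$. For a symmetric matrix $a$ of size $n+m$, let $a_u$ be its last $m$ rows and $a_{uu}$ its lower right block. Define
$$P_a=\hat K^\top a\hat K+F^\top P_aF,\qquad \Gamma_a=a_u\hat K+B^\top P_aF,\qquad E_a=a_{uu}+B^\top P_aB .$$
Thus $x^\top P_ax$ is the cost-to-go for the weight $a$, and $2\Gamma_ax$ is its gradient in the first input. With $\operatorname{He}X=X+X^\top$, a variation $\dot K$ of the gain gives
$$\dot P_a-F^\top\dot P_aF=\operatorname{He}(\Gamma_a^\top\dot K),\qquad \dot\Gamma_a=E_a\dot K+B^\top\dot P_aF.\tag{2}$$
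For $a\in\mathcal S_i$, the symbol $\partial_a$ denotes differentiation with respect to $\theta^i$ in the direction $a$.

## IV. Characterization of Truthful Rules

### A. Riccati rules

Given a stabilizing $K_0$, a matrix $H_0\succeq0$ and a small symmetric $M$, consider
$$K=K_0-H_0U,\qquad U=M_u\hat K+B^\top PF,\qquad P=\hat K^\top M\hat K+U^\top H_0U+F^\top PF.\tag{3}$$
By the implicit function theorem there is a unique solution near $(K,P)=(K_0,0)$, and it is analytic in the data. Denote the gain by $\operatorname{Ric}(K_0,H_0;M)$.

To interpret (3), write $H_0=LL^\top$, $J=-L^\top U$ and $E=M_{uu}+B^\top PB$. For $u=K_0x+Lv$ and $x_+=Ax+Bu$, completing the square gives
$$\xi^\top M\xi+|v|^2+x_+^\top Px_+-x^\top Px=(v-Jx)^\top(I+L^\top EL)(v-Jx).\tag{4}$$
So (3) is the algebraic Riccati equation for minimizing $\sum_t(\xi_t^\top M\xi_t+|v_t|^2)$.

**Definition 2.** A *weighted Riccati rule* has the form $K(\theta)=\operatorname{Ric}(K_0,H_0;M(\theta))$, where $M(\theta)=\sum_iw_i\theta^i$ and the $w_i$ are positive constants.

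Such a rule minimizes the weighted sum of the agents' costs plus a fixed, possibly indefinite, quadratic penalty, subject to $u-K_0x\in\operatorname{range}H_0$. The socially optimal regulator is the case with $w_i=1$ and $H_0=(\bar R+B^\top\bar PB)^{-1}$, where $K_0$ and $\bar P$ solve the nominal problem.

**Proposition 1.** Weighted Riccati rules are implementable. Moreover, if $M$ moves with velocity $a$, then the solution $K$ of (3) and $H=(I+H_0E)^{-1}H_0$ satisfy
$$\dot K=-H\Gamma_a,\qquad \dot H=-HE_aH.\tag{5}$$

*Proof.* Charge agent $i$ the weighted VCG tax
$$w_i^{-1}\big(\xi^\top M(\hat\theta)\xi+|v|^2\big)-\xi^\top\hat\Theta^i\xi,\qquad v=J(\hat\theta)x.\tag{6}$$
If the others are truthful, her cost plus tax is $w_i^{-1}(\xi^\top M(\theta)\xi+|v|^2)$. Gains near $K_0$ share a Lyapunov function, so $x_t\to0$ under any reports. Since $I+L^\top EL\succ0$, summing (4) shows that truth-telling is optimal.

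When the last equation of (3) is differentiated, the terms containing $\dot K$ and $\dot U$ cancel, so $\dot P=P_a$. Hence $\dot U=\Gamma_a+E\dot K$ and $\dot E=E_a$, which give (5). ∎

### B. One agent at a time

**Assumption 1 (for agent $i$).** There are $a,b\in\mathcal S_i$ such that, at the gain $K(0)$,
$$\operatorname{rank}(s\Gamma_a+t\Gamma_b)=m\quad\text{for all }(s,t)\in\mathbb C^2\setminus\{0\}.$$

This condition requires $n>m$, and it persists at nearby gains. Let $\mathcal P_i$ be the plane spanned by $a$ and $b$.

**Theorem 1.** Under Assumption 1, a tuning rule is implementable for agent $i$ if and only if, near $0$,
$$K(\theta)=\operatorname{Ric}\big(K(0,\theta^{-i}),\,H_i(0,\theta^{-i});\,\theta^i\big)$$
for a continuous function $H_i\succeq0$.

The proof uses two lemmas.

**Lemma 1.** If $K$ is implementable for agent $i$, then near $0$, for all $a,b\in\mathcal S_i$,
$$\operatorname{He}(\Gamma_a^\top\partial_bK)=\operatorname{He}(\Gamma_b^\top\partial_aK),\qquad \operatorname{He}(\Gamma_a^\top\partial_aK)\preceq0.\tag{7}$$

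*Proof.* Fix and suppress $\theta^{-i}$. Let $W(\theta)$ be the truthful total after a history ending in state $x$. Type $\theta$ can imitate $\theta'$ forever, so
$$W(\theta)\le W(\theta')+x^\top P_{\theta-\theta'}x,$$
with $P_{\theta-\theta'}$ evaluated at $K(\theta')$. Exchanging the two types and letting them approach each other yields
$$\partial_aW=x^\top P_ax.\tag{8}$$
Therefore $\partial_bP_a=\partial_aP_b$, and (2) gives the equality in (7).

Next let $\theta'=\theta+\varepsilon a$ with $\varepsilon>0$. Neither type gains by imitating the other for one step and then telling the truth. Add these two inequalities, and use (8) after each of the two reports. The taxes cancel, leaving $\psi(K(\theta')x)\le\psi(K(\theta)x)$, where
$$\psi(u)=\xi^\top a\xi+(Ax+Bu)^\top\tilde P(Ax+Bu)$$
and $\tilde P$ is the average of $P_a$ over $[\theta,\theta']$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $(\Gamma_ax)^\top(\partial_aK)x\le0$. ∎

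**Lemma 2.** Let Assumption 1 hold, and suppose that $\ker\Gamma_c\subseteq\ker X(c)$ for infinitely many directions $c\in\mathcal P_i$.

(a) If the matrix $X(c)$ is linear in $c$, then $X(c)=Z\Gamma_c$ for a constant $Z$.

(b) If $X$ is constant, then $X=0$.

*Proof.* (a) The minors of order $m+1$ of $\left[\begin{smallmatrix}\Gamma_c\\X(c)\end{smallmatrix}\right]$ are binary forms that vanish in infinitely many directions. They therefore vanish for all complex $c$. Since $\Gamma_c$ has rank $m$, we get $X(c)=Z(c)\Gamma_c$ with a unique $Z(c)$. By Cramer's rule, $Z$ is holomorphic on the complex projective line, so it is constant.

(b) Apply (a) to $\ell(c)X$ for a nonzero linear form $\ell$. A nonzero $c$ with $\ell(c)=0$ gives $Z=0$. ∎

*Proof of Theorem 1.* Sufficiency follows from Proposition 1, applied to agent $i$ alone for each $\theta^{-i}$. For necessity, we show that $K$ obeys (5).

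If $c\in\mathcal P_i\setminus\{0\}$ and $\Gamma_cx=0$, then the semidefinite form in (7) vanishes at $x$. Hence $x$ lies in its kernel, which says $\Gamma_c^\top(\partial_cK)x=0$. Thus $(\partial_cK)x=0$. By Lemma 2(a), $\partial_cK=-H\Gamma_c$ on $\mathcal P_i$, for a matrix $H$ that is $C^1$ in $\theta$.

For $b\in\mathcal S_i$ put $X=\partial_bK+H^\top\Gamma_b$. The equality in (7) reads $\operatorname{He}(\Gamma_c^\top X)=0$, so $\ker\Gamma_c\subseteq\ker X$. By Lemma 2(b), $X=0$. Taking $b\in\mathcal P_i$ shows that $H=H^\top$, and (7) shows that $H\succeq0$. Thus
$$\partial_bK=-H\Gamma_b\qquad(b\in\mathcal S_i).\tag{9}$$

Define the symmetric matrices $\Omega_b=\partial_bH+HE_bH$. Equating mixed partial derivatives in (9), and using (2) and $\partial_bP_a=\partial_aP_b$, gives
$$\Omega_b\Gamma_a=\Omega_a\Gamma_b.\tag{10}$$
In particular, $\Omega_c\Gamma_bx=0$ whenever $\Gamma_cx=0$.

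Fix nonzero $b,d\in\mathcal P_i$. For any two nonparallel $c,c'\in\mathcal P_i$, the matrix $\Omega_d$ is a combination of $\Omega_c$ and $\Omega_{c'}$. Consequently,
$$x^\top\Gamma_b^\top\Omega_d\Gamma_bx'=0\qquad(x\in\ker\Gamma_c,\ x'\in\ker\Gamma_{c'}).$$
Apply Lemma 2(b) first in $c'$ and then in $c$. This gives $\Gamma_b^\top\Omega_d\Gamma_b=0$, so $\Omega_d=0$. Equation (10) now gives $\Omega_a\Gamma_d=0$, and hence $\Omega_a=0$, for every $a\in\mathcal S_i$.

So $(K,H)$ satisfies (5) along every line in $\mathcal S_i$. This is a smooth autonomous differential equation, and uniqueness of its solutions proves the theorem with $H_i=H$. ∎

We call the matrix $H_i(\theta)$ determined by (9) the *influence matrix* of agent $i$.

### C. Coupled agents

Theorem 1 allows the penalty faced by one agent to depend on the other reports. Without coupling, such dependence is possible: disconnected areas can each run a regulator whose input penalty is chosen by the others. We now show that coupling rules it out.

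Let $G(z)=(zI-F)^{-1}B$ and
$$Y_i(z)=G(z)H_iG(1/z)^\top C_i^\top,\qquad S_{ji}(z)=C_jY_i(z).$$
Thus $S_{ji}$ is the cross-spectrum of areas $j$ and $i$ under white input noise of covariance $H_i$. For a simple eigenvalue $\lambda$ of $F$, choose right and left eigenvectors with $l_\lambda^\top r_\lambda=1$, and set $\beta_\lambda=B^\top l_\lambda$.

**Assumption 2.** The model is the area model with $N\ge2$, and the following hold at $\theta=0$.

(a) The eigenvalues of $F$ are distinct and nonzero.

(b) For $i\ne j$, the function $S_{ji}$ has normal rank at least two and a pole at every eigenvalue of $F$.

(c) The graph that joins eigenvalues $\lambda,\mu$ when $\beta_\lambda^\top H_1\beta_\mu\neq0$ is connected.

These are open conditions on $K(0)$ and its first derivatives.

**Lemma 3.** If an implementable rule satisfies Assumption 1 for every agent and Assumption 2, then $H_1(\theta),\dots,H_N(\theta)$ are positive multiples of one another at each $\theta$ near $0$.

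The proof is in the Appendix.

**Theorem 2.** Let an implementable tuning rule satisfy Assumption 1 for every agent. Suppose either that Assumption 2 holds, or that $m=1$ and every $H_i(0)$ is nonzero. Then the rule is a weighted Riccati rule near $0$. Under truth-telling, each agent's total tax equals the total of (6), up to a term independent of her type.

*Proof.* In both cases $H_j=\rho H_i$ for a positive $C^1$ function $\rho=\rho_{ji}(\theta)$. Take $i\ne j$, $a\in\mathcal S_i$ and $b\in\mathcal S_j$. By (2) and (5),
$$\partial_bP_a=\rho\,\partial_aP_b,$$
$$\partial_bH_i=-H_jE_bH_i-(\partial_b\log\rho)H_i,\qquad \partial_aH_j=-H_iE_aH_j+(\partial_a\log\rho)H_j .$$
Substitute these and (2) into $\partial_b(H_i\Gamma_a)=\partial_a(H_j\Gamma_b)$. After cancellation,
$$(\partial_b\rho)H_i\Gamma_a=-(\partial_a\rho)H_j\Gamma_b .$$
The plane $\mathcal P_i$ contains a nonzero $a$ with $\partial_a\rho=0$, and $H_i\Gamma_a\ne0$ for this $a$. So $\rho_{ji}$ does not depend on $\theta^j$. By symmetry it does not depend on $\theta^i$. Since $\rho_{ji}=\rho_{jk}/\rho_{ik}$, it does not depend on any other $\theta^k$ either.

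Hence $H_i=w_iH_1$ with constant $w_i>0$. The pair $(K,H_1)$ therefore satisfies (5) with $M=\sum_iw_i\theta^i$, which proves the first claim. By (8), agent $i$'s truthful total is $x^\top Px/w_i$ plus a term independent of $\theta^i$, which proves the second. ∎

In particular, such a rule is determined near $0$ by its value and first derivatives at $0$.

### D. Computational cost

Let $G_0$ be the function $G$ at the gain $K_0$. On the unit circle put
$$\Phi_M=\hat G^*M\hat G,\qquad \hat G=\begin{bmatrix}G_0\\ I+K_0G_0\end{bmatrix}L .$$
Evaluating the Hermitian form of (4) at $x=G_0(z)Lv$ gives the classical return-difference identity [13],
$$I+\Phi_M=\Psi^*(I+L^\top EL)\Psi,\qquad \Psi=I-JG_0L.\tag{11}$$
Here $\det\Psi(z)=\det(zI-F)/\det(zI-A-BK_0)$.

**Lemma 4.** Suppose that the solution $P$ of (3) for the weight $sM$ extends meromorphically in $s$ along a real interval containing $0$. Then for each $s$ in that interval, apart from a discrete set, $I+s\Phi_M(z)$ has the same inertia at all but finitely many points of the circle.

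*Proof.* By (3), $E$ and $J$ are rational functions of $(s,P)$. So (11) persists under continuation. For fixed $s$, the matrix $\Psi(z)$ is singular at only finitely many $z$, and Sylvester's law of inertia applies. ∎

**Corollary 1.** Let a tuning rule satisfy Assumption 1 for agent $i$. Suppose that $K(\theta^i,0)$ is rational in $\theta^i$ and that its closed-loop characteristic polynomial is not constant in $\theta^i$. Then the rule is not implementable.

*Proof.* Otherwise Theorem 1 applies. Along a line $\theta^i=sa$, the matrix $P$ is rational in $s$. Indeed, it solves the Lyapunov equation in (3), where $U^\top H_0U=(K-K_0)^\top H_0^+(K-K_0)$.

If an ordered eigenvalue of $\Phi_a(z)$ were nonconstant on the circle, choosing $-1/s$ between two of its values would contradict Lemma 4. So $|\det\Psi|$ is constant on the circle for small $s$, by (11). But $\det\Psi$ has neither zeros nor poles in $|z|\ge1$, and it equals $1$ at infinity. Hence $\det\Psi\equiv1$, and the characteristic polynomial is constant. ∎

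This covers rules computed by a fixed finite sequence of arithmetic operations, including (1).

### E. Budget balance

**Corollary 2.** Let an implementable rule satisfy Assumption 1 for every agent and Assumption 2. Suppose also that, at $\theta=0$, $S_{j1}(z)\ne0$ for all $j\ne1$ and $|z|=1$. Then no implementing taxes sum to zero along all truthful trajectories.

*Proof.* Apply Theorem 2 with $w_1=1$. Write trajectories as $\xi=\xi^0+\mathcal Gv$ in $\ell^2$, where $\xi^0$ is the trajectory with $v=0$. The function
$$V(\theta)=x_0^\top Px_0=\min_v\ \langle\xi,M(\theta)\xi\rangle+\|v\|^2$$
is analytic on the open convex set $\mathcal D$ where $I+\Phi_{M(\theta)}\succ0$ on the circle. Agent $i$'s total tax is $(V-\partial_{\Theta^i}V)/w_i$ plus a term independent of $\theta^i$. Suppose that these taxes sum to zero.

*Step 1: the mixed derivative $V'=\partial_{a_1}\cdots\partial_{a_N}V$ vanishes for all $a_i\in\mathcal S_i$.* Differentiating the balance equation once in each agent's type gives $\sum_iw_i^{-1}\partial_{\Theta^i}V'=0$. By analyticity this holds on all of $\mathcal D$. So $V'$ is constant along the flow $\Theta^i\mapsto t_i\Theta^i$, where $t_i=e^{\tau/w_i}$ and $\tau\ge0$.

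Start the flow from types with positive definite blocks. Along it, $M\succeq0$ and $\pm a_i\preceq O(1/t_i)M$. With $\mathcal Y=\mathcal G(I+\mathcal G^*M\mathcal G)^{-1}\mathcal G^*$, a variation of $M$ changes the optimal value and trajectory by
$$\dot V=\langle\xi,\dot M\xi\rangle,\qquad \dot\xi=-\mathcal Y\dot M\xi,\qquad \dot{\mathcal Y}=-\mathcal Y\dot M\mathcal Y .$$
Thus $V'$ is a constant multiple of the sum, over orderings $\pi$, of $\langle\xi,a_{\pi(1)}\mathcal Y\cdots\mathcal Ya_{\pi(N)}\xi\rangle$. Now $\|M^{1/2}\mathcal YM^{1/2}\|\le1$ and $\|M^{1/2}\xi\|^2\le V=O(\max_it_i)$. Therefore $V'=O(\max_it_i/\prod_it_i)\to0$. So $V'$ vanishes on an open set, and hence on $\mathcal D$.

*Step 2: continuation past the boundary of $\mathcal D$.* Choose a real vector $e$ such that $\phi(z)=e^\top C_1Y_1(z)e$ is nonconstant and every $S_{j1}(z)e$, $j\ne1$, is nonzero on the whole circle. Almost every $e$ works. Indeed, $\phi$ then has a pole by (12) in the Appendix. Also, $\ker S_{j1}(z)$ is always a proper subspace, and it has codimension at least two except at finitely many $z$.

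Let $\theta^1$ be the state weight $-ee^\top$, and let each other $\theta^j$ be the state weight $-\varepsilon I$. For a set $\mathcal I$ of agents, let $\theta_{\mathcal I}$ keep only their types. Let $\mu_{\mathcal I}$ be the largest eigenvalue of $-\Phi_{M(\theta_{\mathcal I})}$ over the circle. If $1\notin\mathcal I$, then $\mu_{\mathcal I}=O(\varepsilon)$. Otherwise, first-order perturbation gives
$$\mu_{\mathcal I}=\max\phi+\frac{\varepsilon}{\max\phi}\ \max_{z\in\arg\max\phi}\ \sum_{j\in\mathcal I\setminus\{1\}}w_j|S_{j1}(z)e|^2+o(\varepsilon).$$
For small $\varepsilon$, the value $\mu$ of the full set therefore exceeds that of every proper subset.

By Step 1, for $0\le s<1/\mu$ the matrix $P(s\theta)$ is a signed sum of the matrices $P(s\theta_{\mathcal I})$ over proper subsets. It thus continues analytically beyond $s=1/\mu$. Just beyond that point, $I+s\Phi_{M(\theta)}$ has a negative eigenvalue on one arc. It is positive definite on another arc, because $\phi$ is nonconstant and $\varepsilon$ is small. This contradicts Lemma 4. ∎

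## V. Two Special Cases

### A. Generic plants

**Proposition 2.** Consider the area model with $m<n$, at least two states per area, and fixed nominal weights. For almost every $(A,B)$:

(a) The optimal rule satisfies Assumption 1 for every agent. If $m,N\ge2$, it also satisfies Assumption 2.

(b) For every $T\ge2$ at which the MPC rule (1) stabilizes the plant at the nominal weights, that rule is not implementable.

*Proof.* First regard $(F,B)$ as free, with $H_i=I$. For state weights, $\Gamma_a=B^\top P_aF$. Number the coordinates so that $x_1$ and $x_2$ belong to agent $i$, and take the weights $a=x_1^2$ and $b=2x_1x_2$. For the shift $(Fx)_k=x_{k+1}$, with $x_{n+1}=0$, we get $P_a=I$, and $P_b$ is the adjacency matrix of a path. The latter has simple eigenvalues. Since $m<n$, we can choose $B$ whose range contains none of its eigenvectors. Then $B^\top(sP_a+tP_b)$ has rank $m$ for all $(s,t)\ne0$. This is a Zariski-open condition, as is $\det F\neq0$.

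For Assumption 2, let $F$ have distinct nonzero eigenvalues and be observable from every area. Then $\beta_\lambda^\top\beta_\mu$ and the residues of $S_{ji}$, given by (12), are nonzero polynomials in $B$. At $F=0$ we have $S_{ji}=C_jBB^\top C_i^\top$, which can have rank two. The exceptional pairs $(F,B)$ thus form a semialgebraic null set, which lies in the zero set of a nonzero polynomial.

For the optimal rule, $(A,B)\mapsto(F,BH_0^{1/2})$ is analytic on the connected set of stabilizable pairs. It is a local diffeomorphism at $(A,0)$ for stable $A$, because $F=A+O(\|B\|^2)$. The preimage of the exceptional set is therefore null, which proves (a).

For MPC, the same argument applies to the map $(A,B)\mapsto(F,B)$ for each $T$. The derivative of $\operatorname{tr}F$ along a state weight $a$ is rational in $(A,B)$, and its lowest-order term $-\operatorname{tr}(B\bar R^{-1}B^\top aA)$ is not identically zero. Corollary 1 now gives (b). ∎

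For these plants with $m,N\ge2$, Theorem 2 covers every implementable rule whose value and first derivatives at $0$ are close to those of the optimal rule.

### B. Two-area load frequency control

In the example of [1], each area is a chain from the input through valve position, mechanical power and frequency to the angle $\delta_i$. The tie line feeds $\delta_1-\delta_2$ into both frequency equations.

**Proposition 3.** Discretize this system by the forward Euler method. For almost every stabilizing nominal gain, Assumption 1 holds for both areas. For almost every such gain, the remaining hypotheses of Theorem 2 and Corollary 2 hold for every implementable rule with nonsingular $H_1(0)$ and $H_2(0)$.

*Proof.* The state is linearly equivalent to $(\delta(t),\dots,\delta(t+3))$, where $\delta=(\delta_1,\delta_2)$. The closed loops are exactly the recursions for $\delta$ given by monic $2\times2$ matrix polynomials of degree four. The state of area 1 is equivalent to
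$$y(t)=\big(\delta_1(t),\ \delta_1(t+1),\ \delta_1(t+2)-\tau\delta_2(t),\ \delta_1(t+3)+\sigma\delta_1(t+2)-\tau\delta_2(t+1)\big)$$
for constants $\sigma$ and $\tau\neq0$.

Consider the deadbeat loop $\delta(t+4)=0$. Suppose that $P_\Delta Bb=0$ for a weight $\Delta$ on $y$ and a complex $b\ne0$. The first nonzero sample of the response $y$ from the state $Bb$ is a multiple of $e_4$, and it occurs at time $k=0$ or $k=2$. Pair this response with the free responses whose only nonzero angle is $\delta_1(k)$ or $\delta_2(k)$. These end at time $k$ with multiples of $e_1$ and $e_3$, so $\Delta_{14}=\Delta_{34}=0$. Hence $B^\top P_\Delta$ has rank two for every nonzero $\Delta$ in the complex plane spanned by these two entries. This property and $\det F\neq0$ hold for almost every gain. Area 2 is symmetric.

If $y\equiv0$, then $\delta\equiv0$. So $C_ir_\lambda\ne0$, and $C_iG(z)$ is injective wherever it is defined. Controllability gives $\beta_\lambda\ne0$. For nonsingular $H_i$, these facts give Assumption 2(b) and the condition on the circle.

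Finally, Assumption 2(c) can fail only if all the $\beta_\lambda$ lie on two lines. Up to input scaling, they are the left null vectors of the closed-loop polynomial at its roots. For $\left[\begin{smallmatrix}p(z)&1\\0&p(z)+z\end{smallmatrix}\right]$ with $p$ generic, the roots $\lambda$ of $p$ give four distinct directions $(\lambda,-1)$. So (a) and (c) hold for almost every gain. ∎

## VI. Conclusion

Under rank conditions at the nominal profile, a smooth static linear regulator is locally truthful only if it solves an infinite-horizon Riccati equation. Nondegenerate coupling then forces fixed welfare weights and weighted VCG taxes. In this class, the computational cost of exact truthfulness cannot be avoided by a better choice of payments.

The results are local, and they do not cover randomized controllers or controllers with memory. It remains open to classify the truthful rules that violate the rank conditions everywhere, and to determine how close an approximately truthful rule must be to a Riccati rule.

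## Appendix: Proof of Lemma 3

The idea is to let agent $i$ move a closed-loop pole to a prescribed location. Agent $j$ then changes a weight that the corresponding mode does not feel. Comparing the two moves determines how $Y_i$ depends on $\theta^j$.

*Step 0: analyticity.* By Theorem 1, $K$ extends holomorphically in each scalar coordinate of $\theta$. The radius and the bound are uniform in the other, real, coordinates. Such a function is jointly analytic, by a theorem of Bernstein (see [15]). Indeed, on a small box its Chebyshev coefficients decay geometrically in each index, uniformly in the others, and hence in the total degree.

So $K$ and the $H_i$ extend to complex profiles near $0$. There they still satisfy (9) and
$$K(\theta+D)=\operatorname{Ric}(K(\theta),H_i(\theta);D)$$
for small changes $D$ of agent $i$'s type. Below, $D$ and $\Delta$ are complex symmetric weights on a local state, and transposes do not conjugate.

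Fix $i\neq j$ and a real $\theta$ near $0$, at which Assumption 2 still holds. Fix an eigenvalue $\lambda$, and write $r=r_\lambda$ and $g_k=G(1/\lambda)H_k\beta_\lambda$. For every agent $k$,
$$Y_k(z)=\frac{r(C_kg_k)^\top}{z-\lambda}+O(1)\ \text{ near }\lambda,\qquad Y_k(z)=\frac{g_k(C_kr)^\top}{z^{-1}-\lambda}+O(1)\ \text{ near }1/\lambda.\tag{12}$$
Assumption 2(b) gives $C_kr\neq0$ and $C_kg_k\ne0$.

*Step 1: placing a pole.* Let $D$ be a small weight of agent $k$, and let $F'=F-BH_kU$ be the closed loop at $\theta+D$. Equations (3) give $U=B^\top PF'$ and $P=C_k^\top DC_k+F^\top PF'$. With $\tilde G(z)=G(1/z)^\top$ and $zG=FG+B$, these yield
$$I+H_k\tilde GC_k^\top DC_kG=\big(I+H_k(B^\top+\tilde GF^\top)PB\big)(I+H_kUG).$$
For small $D$, the first factor on the right is invertible on $|z|\le1$. Also $(zI-F')G=B(I+H_kUG)$, and $G$ is injective. So for $|z|\le1$ outside the spectrum of $F$,
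$$F'v=zv\iff v=-Y_k(z)DC_kv.\tag{13}$$
Here we used that either equation forces $v\in\operatorname{range}G(z)$.

Let $f$ range over a closed ball that avoids the hyperplane $(C_kg_k)^\top f=0$, and put $v=-Y_k(z)f$. By (12), $|C_kv|\to\infty$ as $z\to\lambda$. There is a symmetric $D$ with $DC_kv=f$ and $\|D\|\le3|f|/|C_kv|$. Thus, for every $z\ne\lambda$ close to $\lambda$, a small report of agent $k$ makes $(z,v)$ an eigenpair.

*Step 2: a differential equation for $Y_i$.* Place $(z,v)$ using agent $i$. Let $\Delta=ee^\top$ be a weight of agent $j$ with $e^\top C_jv=0$. At the profile $\theta+D$ we have $P_\Delta v=0$. Hence $\Gamma_\Delta v=0$ and $(\partial_\Delta K)v=0$. The simple eigenpair $(z,v)$ is therefore stationary along $\theta+D+\varepsilon\Delta$ at $\varepsilon=0$.

Apply (13) with base profile $\theta+\varepsilon\Delta$, and differentiate in $\varepsilon$. This gives
$$(\partial_{ee^\top}Y_i)(z)f=0\quad\text{whenever}\quad e^\top S_{ji}(z)f=0$$
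and $f$ lies in the ball. When $S_{ji}(z)$ has rank at least two, the polynomial $e^\top S_{ji}(z)f$ in $(e,f)$ is irreducible. It therefore divides each entry of $(\partial_{ee^\top}Y_i)f$, and the quotient is linear in $e$ alone. Since rank-one weights span all weights,
$$\partial_\Delta Y_i=-\Lambda\Delta C_jY_i\tag{14}$$
for a matrix $\Lambda$ independent of $\Delta$. The formula $\Lambda e=-(\partial_{ee^\top}Y_i)f/(e^\top S_{ji}f)$ shows that $\Lambda$ is rational in $z$ and meromorphic in $(z,\theta)$. So (14) holds identically.

*Step 3: identifying $\Lambda$.* Put $\Upsilon_\Delta=\partial_\Delta\Lambda+\Lambda\Delta C_j\Lambda$. Equality of mixed partial derivatives in (14) gives
$$\Upsilon_{\Delta'}\Delta S_{ji}=\Upsilon_\Delta\Delta'S_{ji}.$$
For $\Delta'=ee^\top$, choose a nonzero $y\in\operatorname{range}S_{ji}$ with $e^\top y=0$. Then $\Upsilon_{\Delta'}\Delta y=0$ for every $\Delta$, so $\Upsilon_{\Delta'}=0$. Thus $\partial_\Delta\Lambda=-\Lambda\Delta C_j\Lambda$ for all $\Delta$.

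Along a ray $tD$ of agent $j$, this equation and (14) are solved by multiplying the initial values by $(I+t\Lambda DC_j)^{-1}$. Hence
$$\big(I+\Lambda(z;\theta)DC_j\big)\,Y_i(z;\theta+D)=Y_i(z;\theta),\tag{15}$$
as an identity of meromorphic functions of $z$ and small $D$.

Now place an eigenpair $(z,v)$ using agent $j$, with $v=-Y_j(z)f$ and $DC_jv=f$. Choose $z$ away from the poles of $\Lambda(\cdot;\theta)$ and $Y_i(\cdot;\theta)$. By (12) and continuity, the residue of $Y_i(\cdot;\theta+D)$ at $z$ is $v$ times a nonzero row. Taking residues in (15) gives $v+\Lambda(z)f=0$. This holds for an open set of $(z,f)$, so $\Lambda=Y_j$. We have proved
$$\partial_\Delta Y_i=-Y_j\Delta C_jY_i.\tag{16}$$

*Step 4: the mirror poles.* Compare the double poles of (16) at $z=1/\lambda$. By (12),
$$(\partial_\Delta\lambda)\,g_i=-\big((C_jr)^\top\Delta C_jg_i\big)\,g_j .$$
Since $\Gamma_\Delta r=G(1/\lambda)^\top C_j^\top\Delta C_jr$, we also have
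$$\partial_\Delta\lambda=-\beta_\lambda^\top H_j\Gamma_\Delta r=-(C_jg_j)^\top\Delta C_jr,$$
which is nonzero for some $\Delta$. So the nonzero vectors $g_i$ and $g_j$ are parallel.

Take $i=1$. As $G(1/\lambda)$ is injective, $H_j\beta_\lambda=\rho_\lambda H_1\beta_\lambda$ for some $\rho_\lambda\neq0$. Symmetry of $H_1$ and $H_j$ gives
$$(\rho_\lambda-\rho_\mu)\,\beta_\lambda^\top H_1\beta_\mu=0 .$$
By Assumption 2(c), all the $\rho_\lambda$ have a common value $\rho$. The $\beta_\lambda$ span $\mathbb C^m$, so $H_j=\rho H_1$. Both matrices are nonzero and positive semidefinite, so $\rho>0$. ∎
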